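\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\K}{\mathbb{K}}
\newcommand{\St}{St(n,p)}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}

\title{\textbf{Stiefel Topology and the Number of Parameters Needed for Global Convergence of Variable Projection}}
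\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the Grassmannian, a critical subspace of the variable projection (VarPro) cost either contains the target or is orthogonal to it. We ask how many parameters a full-rank model with $p$ features on $n$ samples needs in order to keep this dichotomy for all targets. We assume that $2\le p<n/2$ and that the parameter manifold is compact without boundary. If $n-1$ is divisible by a power of two that is at least $p$, the answer is exactly $np-p(p+1)/2$, and the model must produce every orthonormal frame. For most $n$, at least $np^{1-o(1)}$ parameters are needed as $p\to\infty$. An arithmetic condition is unavoidable: the answer is $n-1$ when $p$ is at most the Hurwitz--Radon number of $n$. The lower bounds also hold on any manifold of finite homotopy type, provided that gradient flow, or another continuous method, fits every unit target from every initial point whose cost is below a fixed threshold. They do not apply to the mere absence of spurious local minima. The proof uses Steenrod operations on the loop space of the Stiefel manifold.
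\end{abstract}

\section{Introduction}

\subsection{Literature review}

Let $\Phi(\theta)\in\R^{n\times p}$ hold the values of $p$ trainable features on $n$ samples. Variable projection \cite{GP} fits a target $y\in\R^n$ by minimizing
\begin{equation}\label{eq:cost}
G_y(\theta)=\tfrac12\operatorname{dist}\big(y,\cU(\theta)\big)^2,
\end{equation}
where $\cU(\theta)$ is the column space of $\Phi(\theta)$. Dus \cite{Dus} studies this method for neural networks through the geometry of the Grassmannian. When the subspace itself is the variable, one has, for every $y$,
\begin{equation}\label{eq:D}
dG_y(\theta)=0\quad\Longrightarrow\quad y\in\cU(\theta)\ \text{ or }\ y\perp\cU(\theta).\tag{D}
\end{equation}
Theorem 4.1 of \cite{Dus} asserts \eqref{eq:D} for full-rank networks with a compact parameter space, under an over-parametrization assumption that can be met with $n-p$ parameters. That assumption is in fact too weak (Remark \ref{rem:sphere}). This leaves the question of how many parameters any theorem with this conclusion must require.

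Negative results on network landscapes, such as \cite{DLS,VBB}, concern given architectures. For general parametrizations, Levin, Kileel and Boumal \cite{LKB} give local criteria for the preservation of critical points. A local argument cannot require more than $n-1$ parameters here (Remark \ref{rem:hankel}). Global consequences of a Polyak--\L ojasiewicz inequality for a single cost function are studied in \cite{BCR}. The idea that a model without singularities defines a fibration, which topology may forbid, appears in Gottlieb's work on robot arms \cite{Got}.

The closest results in topology concern frames on spheres. Steenrod and Whitehead \cite{SW} used Steenrod squares to obstruct sections of the projection from the Stiefel manifold $\St$ to $S^{n-1}$, and Adams \cite{Ad62} determined when a section exists. Leonard \cite{Leo} and \v{C}adek and Crabb \cite{CC} studied reductions of the tangent bundle of a sphere to a Lie group. Our problem leads to fibrations over $S^{n-1}$ with an arbitrary finite-dimensional fibre in place of a point or a group. We combine the Steenrod invariance of ideals, an idea going back to Serre \cite{Ser}, with a form of the grade theorem of F\'elix, Halperin, Lemaire and Thomas \cite{FHLT,FHT}.

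Let $2\le p<n/2$, and let $\mu(n,p)$ be the least dimension of a closed manifold (compact, without boundary) carrying a smooth full-rank feature map that satisfies \eqref{eq:D} for all $y$. We prove a lower bound on $\mu(n,p)$ in terms of the binary digits of $n-1$. It gives
\[
\mu(n,p)=np-\frac{p(p+1)}2\qquad\text{if } n\equiv1 \pmod{2^a}\ \text{ and }\ p\le 2^a .
\]
For these sizes, no architecture saves a single parameter over optimizing the whole orthonormal frame. The bound is also attained by complex and quaternionic frames and by Hurwitz--Radon families, for suitable sizes. For instance,
\[
\mu(512,18)=511,\qquad \mu(513,18)=9063 .
\]
For most $n$, the bound is at least $np^{1-o(1)}$ as $p\to\infty$. We know of no earlier lower bound on $\mu(n,p)$ that exceeds $n-1$.

Section \ref{sec:stiefel} collects the topology that we need. Section \ref{sec:varpro} formulates two convergence assumptions, each weaker than \eqref{eq:D} on a closed manifold. Section \ref{sec:main} proves the lower bound under either of them, and Section \ref{sec:sharp} evaluates it.

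\section{The Stiefel manifold and its loop space}\label{sec:stiefel}

Throughout, $2\le p<n/2$, $q=n-p$, and
\[
V=\St=\{X\in\R^{n\times p}\mid X^\top X=I_p\}.
\]
Homology and cohomology have coefficients in $\F$ unless otherwise stated.

The manifold $V$ is $(q-1)$-connected, of dimension $q+\dots+(n-1)=np-p(p+1)/2$. Since $2q>n$, the ring $H^*(V)$ is an exterior algebra on classes $x_q,\dots,x_{n-1}$, with $\deg x_j=j$. In degrees at most $n-1$, Steenrod operations act on the $x_j$ as they do on the powers $u^j$ of the generator $u\in H^1(\R P^{n-1})$. See \cite{Bor,SW} for these facts.

\subsection{The Homology Ring}

Fix $X_0\in V$. Let $\Omega V$ be the space of Moore loops at $X_0$, and let $R=H_*(\Omega V)$, with the product given by concatenation. The following computation is standard.

\begin{lemma}[Loop Space Homology]\label{lem:ring}
We have $R=\F[t_q,\dots,t_{n-1}]$ with $\deg t_j=j-1$. The homology suspension sends $t_j$ to the class dual to $x_j$.
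\end{lemma}

\begin{proof}
The word-length filtration of the cobar construction \cite{Ad56} gives a multiplicative spectral sequence
\[
\Ext_{H^*(V)}(\F,\F)=\F[t_q,\dots,t_{n-1}]\ \Longrightarrow\ R .
\]
Monomials of length at least two have degree at least $2q-2>n-2$. Hence the generators survive and the sequence collapses. The ordered monomials in the $t_j$ are therefore a basis of $R$, and each $t_j$ is primitive for degree reasons. It follows that $R$ has the usual coproduct of a polynomial algebra, whose primitives are spanned by the powers $t_j^{2^s}$.

The commutator $[t_i,t_j]$ is primitive and has filtration at least three. It is thus a combination of powers $t_l^{2^s}$ with $s\ge2$. These have degree at least $4q-4>2n-4$, so the commutator vanishes.

Finally, $V$ is $(q-1)$-connected, so the suspension $H_{j-1}(\Omega V)\to H_j(V)$ is bijective for $q\le j\le2q-2$.
\end{proof}

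For a map $f:B\to V$, let $F_f$ be its homotopy fibre. It consists of the pairs $(b,\gamma)$, where $\gamma$ is a path from $f(b)$ to $X_0$. Appending loops makes $H_*(F_f)$ an $R$-module. We write
\[
R'=\F[t_q,\dots,t_{n-2}]\subset R .
\]

\begin{lemma}[Finite Generation]\label{lem:fg}
Let $Z$ be the homotopy fibre of the map $B\to S^{n-1}$ given by the first column of $f$. If $H_*(Z)$ has finite total dimension, then $H_*(F_f)$ is finitely generated over $R'$.
\end{lemma}

\begin{proof}
The first column defines a bundle $V\to S^{n-1}$, whose fibre through $X_0$ is $V'\cong St(n-1,p-1)$. So $Z$ is the homotopy pullback of $f$ and $V'\subset V$. Hence $F_f$ is equivalent to the homotopy fibre of $Z\to V'$, compatibly with the action of $\Omega V'$.

Since $V'$ is simply connected, the Serre spectral sequence of $\Omega V'\to F_f\to Z$ has $E^2=H_*(Z)\otimes H_*(\Omega V')$. It is a spectral sequence of $H_*(\Omega V')$-modules with finitely many columns. The proof of Lemma \ref{lem:ring} applies to $V'$ and shows that $H_*(\Omega V')$ is a polynomial ring on $p-1$ classes of degree at most $n-3$. This ring is Noetherian, so $H_*(F_f)$ is finitely generated over it. Its image in $R$ lies in $R'$.
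\end{proof}

\subsection{Steenrod Operations}

Let $\K$ be an infinite field of characteristic two. The dual Steenrod algebra is a polynomial ring $\F[\xi_1,\xi_2,\dots]$ \cite{Mil}. Substituting scalars $\lambda_i\in\K$ for the $\xi_i$ in Milnor's coaction gives a stable multiplicative operation on $H^*(-;\K)$. On classes of degree one it acts by
\[
u\longmapsto\sum_{i\ge0}\lambda_iu^{2^i},\qquad\lambda_0=1 .
\]
Let $T_\lambda$ be its transpose on $H_*(-;\K)$. This map is natural and commutes with cross products and suspension. It is invertible, being the identity plus terms that lower the degree. In particular, $T_\lambda$ is a ring automorphism of $R\otimes\K$, and
\begin{equation}\label{eq:cartan}
T_\lambda(z\cdot P)=T_\lambda z\cdot T_\lambda P\qquad\text{for } z\in H_*(F_f;\K),\ P\in R\otimes\K .
\end{equation}

\begin{definition}\label{def:J}
Let $J=J(n,p)$ be the set of integers $j\in[n-p,\,n-1]$ whose binary expansion $j=2^{b_1}+\dots+2^{b_s}$ satisfies
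\[
n-1=2^{c_1}+\dots+2^{c_s}\qquad\text{for some integers } c_i\ge b_i .
\]
The $c_i$ need not be distinct. Note that $n-1\in J$.
\end{definition}

\begin{lemma}[Orbit of the Top Generator]\label{lem:orbit}
Each $T_\lambda t_j$ is a linear form in $t_q,\dots,t_{n-1}$. As $\lambda$ varies, the forms $T_\lambda t_{n-1}$ span the same $\K$-space as the $t_j$ with $j\in J$.
\end{lemma}

\begin{proof}
The operation preserves reduced homology, and the $t_j$ span $R$ in degrees $1,\dots,n-2$. This gives the first assertion. By Lemma \ref{lem:ring}, $T_\lambda t_{n-1}=\sum_jC_j(\lambda)t_j$, where $C_j(\lambda)$ is the coefficient of $u^{n-1}$ in
\[
\Big(\sum_i\lambda_iu^{2^i}\Big)^j=\prod_{l=1}^s\ \sum_{i\ge0}\lambda_i^{2^{b_l}}u^{2^{b_l+i}} .
\]
Expand the product by choosing one index $i$ in each factor. For $i\ge1$, the binary digits of the exponent of $\lambda_i$ record the factors in which $i$ was chosen. Different choices therefore give different monomials, and $C_j\ne0$ exactly when $j\in J$.

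If $\lambda_i$ has weight $2^i-1$, then $C_j$ is homogeneous of weight $n-1-j$. So the $C_j$ with $j\in J$ are linearly independent polynomials. Since $\K$ is infinite, they are linearly independent functions of $\lambda$.
\end{proof}

\section{The Variable Projection Functional}\label{sec:varpro}

\subsection{Problem Formulation}

Let $\Theta$ be a nonempty connected smooth manifold, possibly with boundary, with the homotopy type of a finite CW complex. Compact manifolds and Euclidean spaces are examples. The Gram--Schmidt process turns a full-rank feature matrix into an orthonormal one without changing \eqref{eq:cost}. We therefore call any continuous map $X:\Theta\to V$ a \textbf{feature map}. Its column space is $\cU(\theta)$, and
\[
G_y(\theta)=\tfrac12\big(1-\|X(\theta)^\top y\|^2\big)\in[0,\tfrac12],\qquad y\in S^{n-1}.
\]
Property \eqref{eq:D} says that $G_y$ has no critical value in $(0,\frac12)$.

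\subsection{Critical Points}

\begin{lemma}[Criterion for the Dichotomy]\label{lem:crit}
Let $X$ be smooth and $\theta\in\Theta$. Then \eqref{eq:D} holds at $\theta$ for every $y$ if and only if
\begin{equation}\label{eq:N}
r^\top dX(\theta)\,v\ne0\ \text{ in } T^*_\theta\Theta\qquad\text{for all nonzero } r\in\cU(\theta)^\perp,\ v\in\R^p .
\end{equation}
If \eqref{eq:N} fails, then for every $\ell\in(0,\frac12)$ there is a unit target for which $\theta$ is critical with cost $\ell$.
\end{lemma}

\begin{proof}
Write $y=Xv+r$ with $r\perp\cU(\theta)$. Since $X^\top dX$ is skew-symmetric,
\begin{equation}\label{eq:grad}
G_y(\theta)=\tfrac12\|r\|^2,\qquad dG_y(\theta)=-y^\top dX\,v=-r^\top dX\,v .
\end{equation}
Both assertions follow, because $r$ and $v$ can be rescaled independently.
\end{proof}

\begin{remark}\label{rem:sphere}
Let $\Theta=S^q$ be the unit sphere of $\{e_1,\dots,e_{p-1}\}^\perp$, and let $X(w)=(e_1,\dots,e_{p-1},w)$. Assumption 1 of \cite{Dus} asks that every vector of $\cU(w)^\perp$ lie in the column span of some derivative of $X$ at $w$. It holds here, since $\cU(w)^\perp=T_wS^q$. If $y'$ is the projection of $y$ on $\{e_1,\dots,e_{p-1}\}^\perp$, then
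\[
G_y(w)=\tfrac12\big(\|y'\|^2-\langle y',w\rangle^2\big).
\]
When $0<\|y'\|<1$, every $w\perp y'$ violates \eqref{eq:D}. So that assumption does not imply the dichotomy.

In this example every local minimum has cost zero. Thus $n-p$ parameters suffice to avoid spurious local minima, and our lower bounds do not extend to that weaker property.
\end{remark}

\begin{remark}\label{rem:hankel}
Condition \eqref{eq:N} defines a nonsingular bilinear map $\R^q\times\R^p\to T^*_\theta\Theta$, as in the theory of skew fibrations \cite{Har}. Multiplication of polynomials is such a map with values in $\R^{n-1}$. Accordingly, the graphs of the $q\times p$ Hankel matrices $(\theta_{i+j-1})$ satisfy \eqref{eq:N} at every $\theta\in\R^{n-1}$. They never contain $e_n$, so on an open manifold \eqref{eq:D} does not ensure that targets can be fitted.
\end{remark}

\subsection{Global Convergence Assumptions}

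We use either of the following assumptions. In both, the threshold $\delta\in(0,\frac12]$ may be arbitrarily small, but it does not depend on the target.

\begin{assumption}[No small critical values]\label{as:A}
The manifold $\Theta$ is closed and $X$ is smooth. There is $\delta$ such that $G_y$ has no critical value in $(0,\delta)$ for a dense set of $y\in S^{n-1}$.
\end{assumption}

\begin{assumption}[Continuous training from warm starts]\label{as:B}
There are $\delta$ and a continuous map
\[
A:\{(y,\theta)\in S^{n-1}\times\Theta\mid G_y(\theta)<\delta\}\to\Theta
\]
such that $G_y(A(y,\theta))=0$ always, and $A(y,\theta)=\theta$ whenever $G_y(\theta)=0$.
\end{assumption}

Assumption \ref{as:B} is motivated by time stepping, as in the heat equation solver of \cite{Dus}, where one fits a sequence of nearby targets. For gradient flow, the continuity of $A$ is automatic.

\begin{proposition}[Gradient Flow]\label{prop:flow}
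Let $\Theta$ be Riemannian without boundary, and let $X$ be smooth. Suppose that, for every unit $y$, every gradient flow trajectory of $G_y$ starting in $\{G_y<\delta\}$ exists for all positive times and converges to a zero of $G_y$. Then Assumption \ref{as:B} holds. The hypothesis is satisfied with $\delta=\frac12$ if $\Theta$ is closed and \eqref{eq:D} holds for all $y$.
\end{proposition}

\begin{proof}
We use \L ojasiewicz's length estimate. No $G_y$ has a critical value in $(0,\delta)$, so \eqref{eq:N} holds everywhere. By \eqref{eq:grad}, on each compact set $K$ there is $c>0$, independent of $y$, such that
\begin{equation}\label{eq:PL}
\|\nabla G_y\|\ge c\sqrt{2G_y(1-2G_y)} .
\end{equation}
While a trajectory lies in $K$ with $0<G_y\le\frac14$, this gives $-\frac{d}{dt}\sqrt{G_y}\ge\frac c2\|\dot\theta\|$.

Let $A(y,\theta)$ be the limit of the trajectory from $\theta$. Fix $(y_0,\theta_0)$, and let $K$ be a compact ball of small radius $\varepsilon$ about $A(y_0,\theta_0)$. At some time $T$, this trajectory is at distance less than $\varepsilon/2$ from the centre, and $\sqrt{G_{y_0}}<\min(\frac12,\frac{c\varepsilon}4)$. The same inequalities hold at time $T$ for all nearby $(y,\theta)$. These trajectories then travel less than $\varepsilon/2$ and stay in $K$. Hence $A$ is continuous.

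If $\Theta$ is closed and \eqref{eq:D} holds, then \eqref{eq:PL} holds with $K=\Theta$. The cost tends to zero from every starting value below $\frac12$, and the length estimate gives convergence.
\end{proof}

\section{The number of parameters}\label{sec:main}

\begin{theorem}[Lower Bound]\label{th:main}
Let $2\le p<n/2$, and let $X:\Theta\to\St$ satisfy Assumption \ref{as:A} or Assumption \ref{as:B}. Put $J=J(n,p)$ and $k=|J|$. If $\Theta$ is homotopy equivalent to a CW complex of dimension $m$, for instance if $m=\dim\Theta$, then
\begin{equation}\label{eq:main}
m\ \ge\ \min\Big\{\sum_{j\in J}j,\ (k+1)(n-p)\Big\}\ \ge\ k(n-p).
\end{equation}
Moreover:
\begin{enumerate}
\item If $k=p$ or $n\ge p(p+1)/2$, then $m\ge\sum_{j\in J}j$.
\item If $k=p$, then $X$ is surjective.
\end{enumerate}
\end{theorem}

Let $F=F_X$ be the homotopy fibre of $X$, and let $M=H_*(F)\ne0$. We first show that either assumption makes $M$ finitely generated without the variable $t_{n-1}$. Steenrod operations then remove all the variables $t_j$ with $j\in J$. This forces a long free resolution of $M$, and hence cells of high dimension in $\Theta$.

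\subsection{From Convergence to a Finite Fibre}

Put $B=\Theta\times SO(p)$, and define
\[
f:B\to V,\quad f(\theta,Q)=X(\theta)Q,\qquad\qquad g:B\to S^{n-1},\quad g(\theta,Q)=X(\theta)Qe_1 .
\]

\begin{proposition}\label{prop:fibre}
Under either assumption, the homology of the homotopy fibre $Z$ of $g$ has finite total dimension.
\end{proposition}

\begin{proof}
The Wang sequence $H_{i-n+2}(Z)\to H_i(Z)\to H_i(B)$ shows by induction that each $H_i(Z)$ is finite-dimensional. It remains to show that $H_i(Z)=0$ for large $i$.

\paragraph{1. Under Assumption \ref{as:A}.}
Call $y$ \emph{good} if $G_y$ has no critical value in $(0,\delta)$, and choose $\tau\in(0,\frac\pi2]$ with $\sin^2\tau=2\delta$. Consider the function
\[
\phi=\langle y,g\rangle=\langle v(\theta),Qe_1\rangle,\qquad v(\theta)=X(\theta)^\top y .
\]
At a critical point of $\phi$, varying $Q$ gives $v=\phi\,Qe_1$. Varying $\theta$ then gives $dG_y=-\langle dv,v\rangle=0$, and $G_y=(1-\phi^2)/2$. So for good $y$, the function $\phi$ has no critical value in $(\cos\tau,1)$. Since $B$ is closed, the deformation lemma of Morse theory applies. It shows that the inclusion $g^{-1}(U)\subset g^{-1}(U')$ is a homotopy equivalence whenever $U\subset U'$ are open geodesic balls with the same good centre and radii less than $\tau$.

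Let $\mathcal B$ be the poset of open balls with good centres and radii less than $\tau/4$. Take $U_1\subset U_2$ in $\mathcal B$. Let $U_3$ have the centre of $U_1$ and radius $\tau/2$, and let $U_4$ have the centre of $U_2$ and radius $3\tau/4$. Then $U_1\subset U_2\subset U_3\subset U_4$. The inclusions $U_1\subset U_3$ and $U_2\subset U_4$ induce equivalences of preimages. Hence $g^{-1}(U_2)\subset g^{-1}(U_3)$ has both a left and a right homotopy inverse, and $g^{-1}(U_1)\subset g^{-1}(U_2)$ is an equivalence too.

We now use two standard facts.
\begin{itemize}
\item Let open subsets of a space be indexed monotonically by a poset. If the indices of the sets containing any given point form a nonempty downward directed set, then the homotopy colimit is weakly equivalent to the space (\cite[Theorem A.3.1]{Lur}; see also \cite{DI}).
\item If all maps of a diagram are weak equivalences, then each of its spaces is weakly equivalent to the corresponding homotopy fibre of the projection from the homotopy colimit to the nerve (Quillen's lemma, \cite[Lemma IV.5.7]{GJ}).
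\end{itemize}
The family $\mathcal B$ is a basis of contractible open sets. The first fact therefore identifies $g$, up to weak equivalence, with the projection from $\operatorname{hocolim}_{U\in\mathcal B}g^{-1}(U)$ to the nerve of $\mathcal B$. By the second, $Z$ is weakly equivalent to some $g^{-1}(U)$. This is a manifold, so its homology vanishes in large degrees.

\paragraph{2. Under Assumption \ref{as:B}.}
We use $A$ as a slicing function in the sense of \cite{HS} to show that
\[
e:\Theta\times S^{p-1}\to S^{n-1},\qquad e(\theta,\alpha)=X(\theta)\alpha,
\]
is a Serre fibration. Let $y(z,s)$, $s\in[0,1]$, be a homotopy of maps from a cube to $S^{n-1}$, with a given lift at $s=0$. Choose a partition $(s_i)$ such that $\|y(z,s)-y(z,s_i)\|^2<2\delta$ for all $z$ and all $s\in[s_i,s_{i+1}]$. On these intervals, define successively
\[
\theta(z,s)=A\big(y(z,s),\theta(z,s_i)\big),\qquad\alpha(z,s)=X(\theta(z,s))^\top y(z,s).
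\]
This is well defined because $y(z,s_i)\in\cU(\theta(z,s_i))$. The pieces agree at the times $s_i$ because $A$ fixes exact fits. So the homotopy lifts.

The map $g$ is the composite of $e$ with a bundle projection, so it is also a Serre fibration. Its fibre over $y$ is a principal $SO(p-1)$-bundle over $\{G_y=0\}$. This base is a retract of the manifold $\{G_y<\delta\}$, so its homology vanishes in large degrees. By the Serre spectral sequence, the same holds for the fibre of $g$.
\end{proof}

\subsection{The Homology of the Fibre}

\begin{proposition}\label{prop:module}
Under either assumption, $M$ is a finitely generated $R$-module, and
\[
\overline M=M\big/(t_j:j\notin J)M
\]
has finite dimension over $\F$. Consequently, $M$ has Krull dimension at most $p-k$, and $\Ext^i_R(M,R)=0$ for $i<k$.
\end{proposition}

\begin{proof}
\textbf{1. Finite generation over $R'$.}
By Proposition \ref{prop:fibre} and Lemma \ref{lem:fg}, $H_*(F_f)$ is finitely generated over $R'$. Setting $Q=I_p$ gives an $\Omega V$-equivariant inclusion $F\subset F_f$. We claim that it has a left homotopy inverse.

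Since $2p<n$, there is $X_1\in V$ with $X_0^\top X_1=0$. Let $\beta_Q$ be the path $X_0Q^\top\cos s+X_1\sin s$, $0\le s\le\pi/2$, in $V$. Send $(\theta,Q,\gamma)\in F_f$ to the point $\theta$ together with the concatenation of $\gamma Q^\top$, $\beta_Q$ and the reverse of $\beta_{I_p}$. This defines a map $F_f\to F$. On $F$ it appends a fixed contractible loop, which proves the claim.

Thus $M$ is a submodule of $H_*(F_f)$, and it is finitely generated over the Noetherian ring $R'$.

\paragraph{2. One relation.}
Extend scalars to $\K$. Let $I$ be the annihilator of $M$, let $\fm=(t_q,\dots,t_{n-1})$, and write $t=t_{n-1}$. By the Cayley--Hamilton theorem, $I$ contains a monic polynomial in $t$ over $R'$, of some degree $N\ge1$. The ideal $I$ is homogeneous, so it contains the component of this polynomial of homological degree $N(n-2)$. The generator $t$ has strictly larger degree than the others. Hence every monomial in that component, except $t^N$, has more than $N$ factors:
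\begin{equation}\label{eq:relation}
t^N\in I+\fm^{N+1}.
\end{equation}

\paragraph{3. The other relations.}
Each $T_\lambda$ preserves $\fm$. It also preserves $I$, by \eqref{eq:cartan} and its invertibility on $M$. By Lemma \ref{lem:orbit}, the span of the $t_j$ with $j\in J$ has a basis $\ell_1,\dots,\ell_k$ consisting of forms $T_\lambda t$. Applying these operations to \eqref{eq:relation} gives $\ell_i^N\in I+\fm^{N+1}$.

In the graded ring $R/(I+(t_j:j\notin J))$, the image of $\fm$ is generated by the $\ell_i$. So $\fm^{kN}=\fm^{kN+1}$ in this ring, and the grading forces $\fm^{kN}=0$. The ring is therefore finite-dimensional, and so is its finitely generated module $\overline M$. This conclusion descends from $\K$ to $\F$.

Since $\overline M$ is a quotient by $p-k$ elements, $M$ has Krull dimension at most $p-k$. Over a polynomial ring, the least $i$ with $\Ext^i_R(M,R)\ne0$ is the codimension of $M$.
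\end{proof}

\subsection{From the Resolution to the Dimension}

The \emph{total degree} of a homogeneous element of $\Tor^R_s(M,\F)$ is its internal degree plus $s$. In a minimal free resolution, each step raises the lowest internal degree by at least $q-1$. So all total degrees in $\Tor_s^R(M,\F)$ are at least $sq$.

The next lemma is a version of the grade theorem \cite{FHLT,FHT} that keeps track of degrees. We prove it with a tower of maps that vanish on homology, as in \cite{Chr}.

\begin{lemma}\label{lem:grade}
Let $\Theta$ be homotopy equivalent to a CW complex of dimension $m$. Suppose that $M$ is finitely generated and that $\Ext^i_R(M,R)=0$ for $i<k$. If $1\le s\le k+1$ and $\Tor^R_s(M,\F)\ne0$, then this group has a nonzero element of total degree at most $m$.
\end{lemma}

\begin{proof}
We work in the derived category of differential graded right modules over $C_*(\Omega V)$, where $[1]$ raises degrees by one. A module is \emph{free} if it is a direct sum of shifts of $C_*(\Omega V)$. Morphisms out of a free module correspond bijectively to $R$-linear maps on homology.

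Starting from $\cF_0=C_*(F)$, construct exact triangles
\[
\cP_i\xrightarrow{\ \pi_i\ }\cF_i\xrightarrow{\ \eta_i\ }\cF_{i+1}\xrightarrow{\ \partial_i\ }\cP_i[1],
\]
where $\cP_i$ is free and $H(\pi_i)$ is a minimal free cover. Then $H(\eta_i)=0$. Up to shifts, the $H(\cP_i)$ form the minimal free resolution of $M$, with differentials $H(\partial_{i-1}\pi_i)$. The module $H(\cF_i)$ is the $i$-th syzygy, shifted up by $i$. Its lowest degree is the lowest total degree in $\Tor_i^R(M,\F)$. The long exact sequences of $\Ext$ give, by induction on $l$,
\begin{equation}\label{eq:ext}
\Ext^i_R\big(M,H(\cF_l)\big)=0\qquad\text{for } i<\min(l,k).
\end{equation}

Suppose that $H(\cF_s)$ vanishes in all degrees at most $m$. The skeleta of a CW model of $\Theta$ exhibit $\cF_0$ as an iterated extension of free modules generated in degrees $0,\dots,m$. Hence every morphism $\cF_0\to\cF_s$ is zero. Let $\varphi_i:\cF_i\to\cF_s$ be the composite of the maps $\eta$, with $\varphi_s=\mathrm{id}$. We have $\varphi_0=0$.

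Assume that $\varphi_i=\varphi_{i+1}\eta_i=0$ for some $i<s$. By exactness, $\varphi_{i+1}=\psi\partial_i$ for some $\psi:\cP_i[1]\to\cF_s$.
\begin{itemize}
\item Let $i\le s-2$. Then $H(\varphi_{i+1})=0$, so $H(\psi)$ is an $i$-cocycle of the resolution with values in $H(\cF_s)$. Since $i<\min(s,k)$, it is a coboundary by \eqref{eq:ext}; for $i=0$ this means that it is zero. As $\cP_i$ is free, $\psi$ then factors through $\pi_i[1]$. Since $\pi_i[1]\,\partial_i=0$, we get $\varphi_{i+1}=0$.
\item Let $i=s-1$. Then $\psi\partial_{s-1}=\mathrm{id}$, so the $s$-th syzygy is a direct summand of the free module that contains it. By minimality, it is zero.
\end{itemize}
By induction we reach the second case, which contradicts $\Tor^R_s(M,\F)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Proposition \ref{prop:module} allows us to apply Lemma \ref{lem:grade}. If $\Tor^R_{k+1}(M,\F)\ne0$, the lemma gives $m\ge(k+1)q$.

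Otherwise, $M$ has projective dimension at most $k$. By the Auslander--Buchsbaum formula, its depth is at least $p-k$. Its dimension is at most $p-k$, so $M$ is Cohen--Macaulay of dimension $p-k$ and has projective dimension exactly $k$. The $t_j$ with $j\notin J$ form a system of parameters of $M$, hence a regular sequence. Therefore $\Tor^R_k(M,\F)\ne0$ is the top homology of the Koszul complex of $(t_j)_{j\in J}$ on $\overline M$. All its total degrees are at least
\[
k+\sum_{j\in J}(j-1)=\sum_{j\in J}j ,
\]
and Lemma \ref{lem:grade} gives $m\ge\sum_{j\in J}j$. This proves \eqref{eq:main}.

If $k=p$, then $\Tor^R_{k+1}$ vanishes by Hilbert's syzygy theorem. If $n\ge p(p+1)/2$, then $\sum_{j\in J}(j-q)\le p(p-1)/2\le q$, so the minimum in \eqref{eq:main} is its first term. This proves assertion 1.

For assertion 2, note that $M=\overline M$ is finite-dimensional. Let $h$ be its top degree, let $D=\dim V$, and let $E\to V$ be the fibration associated with $X$. The Serre spectral sequence gives $H_{D+h}(E)\ne0$. Suppose that $X$ misses a point, with complement $V^\circ$. This complement is simply connected and has no homology in degrees at least $D$, so $H_{D+h}(E|_{V^\circ})=0$. But the homotopy equivalence $\Theta\to E$ factors through $E|_{V^\circ}$, a contradiction.
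\end{proof}

\begin{corollary}[Below the Bound]\label{cor:below}
Let $X$ be a smooth feature map on a Riemannian manifold $\Theta$ without boundary. Suppose that $\Theta$ is contractible, or that $\dim\Theta$ violates a bound of Theorem \ref{th:main}. Then, for every $\delta>0$:
\begin{enumerate}
\item There are a unit target and an initial point of cost less than $\delta$ from which gradient flow does not converge to an exact fit.
\item If $\Theta$ is closed, there is a nonempty open set of unit targets, each of which has a critical point with cost in $(0,\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both assumptions fail by Theorem \ref{th:main}, with $m=0$ in the contractible case. Assertion 1 follows from Proposition \ref{prop:flow}. Assertion 2 is the negation of Assumption \ref{as:A}.
\end{proof}

\section{Sharpness and dependence on the sample size}\label{sec:sharp}

A closed model that satisfies \eqref{eq:D} for all targets satisfies Assumption \ref{as:A} on each component. So Theorem \ref{th:main} bounds $\mu(n,p)$ from below.

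\subsection{Exact Values}

Write $n=2^{4b+c}n'$ with $n'$ odd and $0\le c\le3$. The Hurwitz--Radon number of $n$ is $\rho(n)=8b+2^c$.

\begin{theorem}[Optimal Feature Maps]\label{th:exact}
Let $2\le p<n/2$, and let $a$ be an integer with $2^a\ge p$.
\begin{enumerate}
\item If $n\equiv1\pmod{2^a}$, then $\mu(n,p)=np-p(p+1)/2$. Every feature map that satisfies Assumption \ref{as:A} or \ref{as:B} is onto $\St$.
\item Let $\kappa\in\{2,4\}$ with $\kappa\le2^a$. If $n\equiv\kappa\pmod{2^a}$ and $n\ge p(p+1)/2$, then
\[
\mu(n,p)=\sum_{0\le i<p/\kappa}(n-1-\kappa i).
\]
\item If $p\le\rho(n)$, then $\mu(n,p)=n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the first two cases together, with $\kappa=1$ in the first.

\paragraph{1. Lower bounds.}
We show that $j=n-1-\kappa i$ belongs to $J$ for $0<i<p/\kappa$. Write
\[
j=(n-\kappa-2^a)+r+(\kappa-1),\qquad r=2^a-\kappa i\in(0,2^a).
\]
The three summands are nonnegative and have disjoint binary digits. It suffices to raise the digits of $r$ so that their sum becomes $2^a$. Let them occupy positions $b_1<\dots<b_s<a$, so that $b_l\le a-s+l-1$. Take $c_1=a-s+1$, and $c_l=a-s+l-1$ for $l\ge2$. Then $c_l\ge b_l$ and $\sum_l2^{c_l}=2^a$.

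For $\kappa=1$ this gives $k=p$. The lower bounds and the surjectivity now follow from Theorem \ref{th:main}.

\paragraph{2. Upper bounds.}
Identify $\R^n$ with $\mathbb D^{n/\kappa}$, where $\mathbb D=\R,\mathbb C,\mathbb H$ for $\kappa=1,2,4$. Let $\Theta$ be the manifold of orthonormal $\mathbb D$-frames $(\theta_1,\dots,\theta_{\lceil p/\kappa\rceil})$. It has the stated dimension. Let $X(\theta)$ consist of the first $p$ of the vectors $\theta_l\epsilon$, where $\epsilon$ runs through the standard real basis of $\mathbb D$.

The map $X$ is equivariant under the unitary group of $\mathbb D^{n/\kappa}$, which is transitive on $S^{n-1}$. Hence, for $v\ne0$, the vectors $dX(\theta)[\xi]v$ fill the hyperplane orthogonal to $X(\theta)v$. This hyperplane contains $\cU(\theta)^\perp$, so \eqref{eq:N} holds.

\paragraph{3. The Hurwitz--Radon case.}
Since $n-1\in J$ and $2q>n$, inequality \eqref{eq:main} always gives $\mu(n,p)\ge n-1$. If $p\le\rho(n)$, the Hurwitz--Radon theorem provides matrices $E_1,\dots,E_p$ such that $\sum_lv_lE_l$ is orthogonal for every unit $v$. Take $\Theta=S^{n-1}$ and $X(\theta)=(E_1\theta,\dots,E_p\theta)$. For unit $v$, the map $\theta\mapsto X(\theta)v$ is an isometry of the sphere, so \eqref{eq:N} holds again.
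\end{proof}

\begin{remark}
The first case has a version without frames. Let $\cU:\Theta\to Gr(n,p)$ be a smooth map from a closed manifold that satisfies \eqref{eq:D} for all targets. The bundle of orthonormal frames of $\cU$ has dimension $\dim\Theta+p(p-1)/2$ and carries a feature map with the same critical values. So $\dim\Theta\ge p(n-p)$ for these sizes, and the Grassmannian itself is a smallest model.
\end{remark}

\subsection{Most Sample Sizes}

\begin{theorem}[Typical Lower Bound]\label{th:typical}
Let $p\ge2$, let $a=\lfloor\log_2p\rfloor$, and let $h\ge\sqrt{2a}$ be an integer. For all $n>2p$ outside a proportion at most $a/h^2$ of the residue classes modulo $2^a$,
\[
|J(n,p)|\ge2^{-6h-2}p,\qquad\text{and hence}\qquad\mu(n,p)\ge2^{-6h-2}\,p(n-p).
\]
In particular, as $p\to\infty$, we have $\mu(n,p)\ge np^{1-o(1)}$ for a set of $n$ of density $1-o(1)$.
\end{theorem}

\begin{proof}
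If $a<6h$, the claim follows from $|J|\ge1$. Assume $a\ge6h$. To a binary word $w=(w_0,\dots,w_{a-1})$, associate the walk $W_l=\sum_{i<l}(2w_i-1)$. By Kolmogorov's inequality, the walk stays in $[-h,h]$ for all but a proportion at most $a/h^2\le\frac12$ of the words. Suppose that it does so when $w$ consists of the lowest $a$ digits of $n-1$, with the least significant digit first.

Let $w'$ be a word whose walk satisfies $W'_l\ge W_l$ for all $l$, and $W'_a=W_a$. The two words have equally many ones, and the $i$-th one of $w'$ occurs no later than the $i$-th one of $w$. Replacing $w$ by $w'$ in the expansion of $n-1$ thus gives an integer in $[n-2^a,n-1]$ that belongs to $J$.

We construct such words in three blocks.
\begin{itemize}
\item Start with $2h$ ones. Here $W'_l=l\ge W_l$.
\item Continue with any word of length $a-6h$ whose own walk stays in $[-h,h]$. There are at least $2^{a-6h-1}$ choices. Here $W'_l\in[h,3h]$.
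\item Finish with $4h$ digits, first ones and then zeros, chosen so that $W'_a=W_a$. This is possible because the required displacement is even and lies in $[-4h,0]$. On the rising part $W'_l\ge h$, and on the falling part $W'_l=W_a+a-l\ge W_l$.
\end{itemize}
Therefore $|J|\ge2^{a-6h-1}\ge2^{-6h-2}p$, and \eqref{eq:main} applies. For the last assertion, take $h=\lceil2a^{2/3}\rceil$.
\end{proof}

\section{Conclusion and Perspectives}

For $2\le p<n/2$ and most $n$, a closed full-rank model inherits the Grassmannian dichotomy only if it has $np^{1-o(1)}$ parameters. For every $p\ge2$, there is an arithmetic progression of sample sizes on which it needs the full dimension of the Stiefel manifold. The same bounds apply to continuous training from all warm starts. A convergence theorem for smaller models must therefore restrict the targets or the initial points, give up continuity, or allow the rank to drop, as the regularized framework of \cite{Dus} does.

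We have not determined $\mu(n,p)$ for all sizes. When $n$ is a power of two, $J=\{n-1\}$ and our bound is only $n-1$. For $p>\rho(n)$, it is natural to try $K$-theory in place of Steenrod operations, as Adams did for vector fields. We also do not know whether $m\ge\sum_{j\in J}j$ holds without the extra conditions in Theorem \ref{th:main}.

\end{document}
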